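\documentclass[letterpaper,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\ep}{\underline{e}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks[3]

\begin{document}

\title{Worst-Case Test Complexity and Universal Design of ORB-Type GRAND Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Soft Guessing Random Additive Noise Decoding (SGRAND) attains maximum likelihood decoding by scheduling error patterns anew for each received word. Ordered-reliability-bits (ORB)-type GRAND reads them from one pre-generated list, permuted by the reliability ranking. We determine how many additional tests this costs in the worst case.
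An explicit list, independent of the channel and the code, contains the first $T$ tests of SGRAND among its first $T\exp((2+o(1))\sqrt{\ln T})$ entries. This holds for every code length $N$ and every reliability vector, with ties broken by perturbation. The constant $2$ is optimal when $\ln N/\sqrt{\ln T}\to\infty$, in particular for budgets polynomial in $N$. More generally, we find the logarithm of the optimal overhead up to a factor $1+o(1)$ whenever $T\to\infty$ and $N/\ln T\to\infty$.
For codes of minimum distance above $2\log_2T$, the same overhead is needed to match the block error rate of SGRAND on a memoryless symmetric channel chosen for $N$ and $T$, even if the list is tuned to that channel.
If soft values are used to compare candidates and to stop, our list gives exact maximum likelihood decoding of any binary code on a memoryless channel, within the stated overhead on every received word. By contrast, lists ordered by a sum of positive non-decreasing rank weights need $\Omega(T^{3/2})$ entries in the worst case once $N\ge\sqrt T$.
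\end{abstract}

\begin{IEEEkeywords}
Average guessing posterior, error-pattern ordering, GRAND, isotonic regression, maximum likelihood decoding, ORBGRAND, test budget.
\end{IEEEkeywords}

\section{Introduction}

Maximum likelihood decoding (MLD) is intractable for general linear codes \cite{berlekamp}, but codes with few parity bits can be decoded by guessing the noise. Guessing Random Additive Noise Decoding (GRAND) tests error patterns (EPs) one after another until one of them turns the hard decision into a codeword \cite{grand}. With soft channel outputs, there are two main ways to schedule the tests. Soft GRAND (SGRAND) follows the exact likelihood order \cite{sgrand}. It achieves MLD, but must build its schedule during decoding. Ordered Reliability Bits GRAND (ORBGRAND) sorts the positions by reliability and then follows a schedule fixed in advance \cite{orb}. This suits parallel hardware, and many improved fixed schedules have been proposed, e.g., \cite{condo,liu,wan24}.

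Wan and Zhang \cite{wan26} formalized the second approach as the class of ORB-type GRAND algorithms. For a given channel and a random code ensemble, they proved that the best list under a budget of $T$ tests consists of the $T$ EPs with the largest average guessing posterior (AGP). For a fixed linear code on a symmetric channel, they proved that the AGP order is optimal within any given set of EPs. These results identify an optimal order without bounding its distance from SGRAND. For their construction, ReShuffled-ORBGRAND (RS-ORBGRAND), that distance is assessed by simulation, as is the size of the candidate list from which the EPs are selected. This leaves a basic question about the whole class: \emph{how long must a pre-generated list be to do the work of $T$ tests of SGRAND?}

Existing analytical comparisons fix a memoryless channel and let the code length $N$ grow. ORBGRAND nearly achieves the capacity of the binary-input Gaussian channel \cite{liu}, and channel-dependent companding of the ranks achieves the symmetric capacity exactly \cite{li25}. Third-order expansions are known for ORBGRAND \cite{li26a}, and for the joint scaling of rate and test budget of ORBGRAND and SGRAND \cite{li26b}. These results concern typical received words and budgets exponential in $N$. On the algorithmic side, List-GRAND selects the best of several candidates \cite{listgrand}, and Wan, Yin, and Zhang \cite{tree} recover exact MLD by following ORBGRAND with an adaptive tree search.

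Our list is built on a principle from universal coding and guessing: order the candidates by their largest probability within a family of models \cite{shtarkov,sundaresan}. The closest use of it that we know is Razeghi's posterior-envelope order for soft GRAND under channel uncertainty \cite{razeghi}. That order uses the soft values, and its pointwise guarantee compares the position of an EP with its reciprocal posterior. We apply the principle to the family of all sorted reliability vectors, which produces an ORB-type list. For this monotone family, online isotonic regression gives a log-loss regret bound of order $N^{1/3}$ up to logarithmic factors \cite{kkm}. Such bounds do not answer our question. They grow with $N$, and SGRAND can reach an EP much earlier than its reciprocal posterior suggests.

Our contributions are as follows.
\begin{itemize}
\item We give one list that covers the first $T$ tests of SGRAND with overhead at most $\exp((2+o(1))\sqrt{\ln T})$, uniformly in $N$ and in the reliabilities. When $T\to\infty$ and $N/\ln T\to\infty$, we determine the logarithm of the optimal overhead asymptotically and show that this list attains it (Theorem~\ref{th:main}).
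\item We show that channel knowledge does not reduce the worst-case cost. On a memoryless symmetric channel chosen for $N$ and $T$, every ORB-type algorithm, including the AGP-optimal one, needs this overhead to match SGRAND. This holds for the target-miss probability of every code, and for the block error rate (BLER) of codes with minimum distance above $2\log_2T$ (Theorem~\ref{th:converse}).
\item On memoryless channels, the list with a soft stopping rule gives exact MLD for every binary code (Corollary~\ref{co:ml}). With ranks alone, it matches the BLER of MLD for random codes with $r$ parity bits, up to a factor tending to one as $r$ grows, at the cost of $O(\sqrt r)$ further parity bits (Corollary~\ref{co:random}).
\item We obtain a channel-independent candidate list of size $T^{1+o(1)}$ for RS-ORBGRAND on memoryless symmetric channels whose reliability has a density (Corollary~\ref{co:agp}). We also show that no positive non-decreasing companding of the ranks attains the optimal overhead when $N\ge\sqrt T$ (Proposition~\ref{pr:additive}).
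\end{itemize}

Section~\ref{se:pre} sets up the model and defines the list. Section~\ref{se:budget} determines the worst-case test budget. Section~\ref{se:bler} treats decoding error probabilities, Section~\ref{se:designs} applies the results to existing designs, and Section~\ref{se:end} concludes.

\section{ORB-Type GRAND and the Isotonic List}\label{se:pre}

This section describes both decoders in rank coordinates, shows that sorting is the best permutation law for covering the target, and introduces our list. We write $[N]=\{1,\ldots,N\}$. Entropies are in nats. The symbol $C$ and the constants in $O(\cdot)$ are absolute, and $C$ may change from line to line.

\subsection{Channel Model and SGRAND}

A uniformly chosen word of a binary code of length $N$ is sent over a memoryless channel with output densities $q_0,q_1$ and finite log-likelihood ratios $\ell_i=\ln(q_0(y_i)/q_1(y_i))$. The channel is \emph{symmetric} if $q_1(y)=q_0(-y)$. Sorting the reliabilities $|\ell_i|$ gives a vector in
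\[
\mathcal A_N=\{a\in\mathbb R^N:0\le a_1\le\cdots\le a_N\}.
\]
We identify an EP with the set $\ep\subseteq[N]$ of ranks that it flips. An EP is \emph{valid} if it turns the hard decision into a codeword, and the \emph{target} is the EP that gives the transmitted word. Define
\begin{equation}
\zeta_a(\ep)=\sum_{i\in\ep}a_i,\qquad
P_a(\ep)=\frac{\exp(-\zeta_a(\ep))}{\prod_{i=1}^N(1+\eu^{-a_i})}.
\end{equation}
MLD selects a valid EP of least soft weight $\zeta_a$. On a symmetric channel, the target has conditional law $P_a$ given the reliabilities, whichever codeword is sent. The AGP of \cite{wan26} is then $\E[P_a(\ep)]$.

SGRAND tests EPs in non-decreasing order of soft weight. Put
\begin{equation}
G_a(\ep)=\bigl|\{\ep'\subseteq[N]:\zeta_a(\ep')\le\zeta_a(\ep)\}\bigr|,\qquad
\mathcal S_a(T)=\{\ep:G_a(\ep)\le T\}.
\end{equation}
Call $a$ \emph{tie-free} if its $2^N$ subset sums are distinct. In that case $\mathcal S_a(T)$ is the set of the first $T$ tests of SGRAND. Ties have probability zero when the reliability has a density. Otherwise we assume that SGRAND breaks ties as it would for some sufficiently small tie-free perturbation of $a$ in $\mathcal A_N$, and we use the perturbed vector. Since $P_a$ is a probability distribution,
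\begin{equation}\label{eq:GP}
G_a(\ep)P_a(\ep)\le1.
\end{equation}

\subsection{ORB-Type GRAND}

An ORB-type algorithm has a predetermined list $\mathcal E$ of EPs and applies one coordinate permutation to the whole list before testing it \cite[Def.~1]{wan26}. As in \cite[Prop.~3]{wan26}, the permutation may be any measurable function of $(|\ell_1|,\ldots,|\ell_N|)$. In rank coordinates, the tested set is $\sigma(\mathcal E)$ for a permutation $\sigma$ of $[N]$. The usual rank-based permutation corresponds to $\sigma=\mathrm{id}$. A \emph{target miss} occurs if the target is not in $\sigma(\mathcal E)$.

\begin{definition}[Worst-case test budget]
For $T\le2^N$, let $U_N(T)$ be the least size of a list $\mathcal E$ such that, for every tie-free $a\in\mathcal A_N$, some permutation $\sigma$ satisfies $\sigma(\mathcal E)\supseteq\mathcal S_a(T)$.
\end{definition}

The shifting method of Erd\H{o}s, Ko, and Rado \cite{ekr} removes the choice of $\sigma$.

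\begin{lemma}[Optimality of sorting]\label{le:shift}
For every family $\mathcal E$ of EPs there is a family $\mathcal E^*$ of the same size such that
\[
\sum_{\ep\in\mathcal E}f(\zeta_a(\sigma\ep))\le\sum_{\ep\in\mathcal E^*}f(\zeta_a(\ep))
\]
for all $a\in\mathcal A_N$, all permutations $\sigma$, and all non-increasing $f$. Consequently,
\begin{equation}\label{eq:union}
U_N(T)=\Bigl|\bigcup_{a\text{ tie-free}}\mathcal S_a(T)\Bigr|.
\end{equation}
\end{lemma}

\begin{proof}
Denote the left side of the inequality by $V(\mathcal E,\sigma)$. For $i\ne j$, let $S_{ij}$ replace $j$ by $i$ in each member of a family that contains $j$ but not $i$, unless the result is already a member. This preserves the size of the family, and $S_{ji}\mathcal E$ is the image of $S_{ij}\mathcal E$ under the transposition $(i\,j)$. Therefore
\begin{align}
V(S_{ij}\mathcal E,\sigma)&\ge V(\mathcal E,\sigma)&&\text{if }a_{\sigma(i)}\le a_{\sigma(j)},\notag\\
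V(S_{ij}\mathcal E,\sigma\circ(i\,j))=V(S_{ji}\mathcal E,\sigma)&\ge V(\mathcal E,\sigma)&&\text{if }a_{\sigma(i)}\ge a_{\sigma(j)}.\label{eq:swap}
\end{align}
Apply operations $S_{ij}$ with $i<j$ until none changes the family. This terminates because each change lowers the sum of all elements of all members. The result $\mathcal E^*$ does not depend on $a$, $\sigma$, or $f$, and $V(\mathcal E^*,\sigma')\ge V(\mathcal E,\sigma)$ for some $\sigma'$.

If $\sigma'(i)>\sigma'(i+1)$, then \eqref{eq:swap} and $S_{i,i+1}\mathcal E^*=\mathcal E^*$ let us remove this inversion without lowering $V$. Hence we may take $\sigma'=\mathrm{id}$. For \eqref{eq:union}, let $f(x)$ be the indicator that $x$ is at most the $T$-th smallest soft weight.
\end{proof}

\subsection{Isotonic Entropy}

\begin{definition}[Isotonic list]
The \emph{isotonic entropy} of an EP is
\[
H(\ep)=-\ln\sup_{a\in\mathcal A_N}P_a(\ep).
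\]
The \emph{isotonic list} arranges all EPs in non-decreasing order of $H$, with ties broken arbitrarily, and uses the rank-based permutation. We write $\mathcal B_N(L)=\{\ep\subseteq[N]:H(\ep)\le L\}$ and $M_N(L)=|\mathcal B_N(L)|$.
\end{definition}

To compute $H$, let $m=\max\ep$, with $\max\emptyset=0$, and take the least concave majorant of the points $(j,|\ep\cap[j]|)$, $0\le j\le m$. Its maximal linear pieces partition $[m]$ into intervals called \emph{faces}. A face of length $n$ containing $k$ elements of $\ep$ has slope $k/n\in(0,1]$. Let $p_i$ be the slope of the face containing $i$.

The majorant dominates the counting path and meets it at the ends of each face. Summation by parts therefore gives
\begin{equation}\label{eq:abel}
\sum_{i\in I}p_iv_i\le\sum_{i\in\ep\cap I}v_i
\end{equation}
whenever $I$ is a union of consecutive faces and $v$ is non-decreasing on $I$. Equality holds if $v$ is constant on each face.

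Let $h$ be the binary entropy function and let $h^*(p)=h(\min\{p,1/2\})$. Part~1 below is the classical solution of isotonic Bernoulli regression \cite{ayer}, capped at $1/2$.

\begin{lemma}\label{le:H}
The isotonic entropy has the following properties.
\begin{enumerate}
\item $H(\ep)=\sum_{i\le m}h^*(p_i)$. In particular, $H(\ep)$ does not depend on $N\ge m$.
\item $H(\ep)\ge|\ep|\ln2$.
\item For every $s\subseteq[d]$, $H(s\cup(\ep+d))\le H(\ep)+d\ln2$, where $\ep+d=\{i+d:i\in\ep\}$.
\item An \emph{elementary move} inserts rank $1$ if it is absent, or replaces an element $i$ by an absent $i+1$. Such a move does not decrease $\zeta_a$ and increases $H$ by at most $\ln2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $0<p\le1$, the minimum of $px+\ln(1+\eu^{-x})$ over $x\ge0$ is $h^*(p)$. It is attained at $\lambda(p)=\ln((1-p)/p)$ if $p<1/2$, and at $\lambda(p)=0$ otherwise. By \eqref{eq:abel},
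\[
-\ln P_a(\ep)\ge\sum_{i\le m}\bigl[p_ia_i+\ln(1+\eu^{-a_i})\bigr]\ge\sum_{i\le m}h^*(p_i).
\]
Equality is approached with $a_i=\lambda(p_i)$ for $i\le m$ and $a_i\to\infty$ for $i>m$. This proves part~1.

Part~2 follows from $P_a(\ep)\le2^{-|\ep|}$, and part~3 follows by placing $d$ zeros in front of $a$. For part~4, the result $\ep'$ of a move satisfies $\zeta_a(\ep)\le\zeta_a(\ep')\le\zeta_a(\{1\}\cup(\ep+1))$ for all $a\in\mathcal A_{N+1}$. Now apply part~3 with $d=1$.
\end{proof}

\begin{example}
The EP $\{1,4\}$ has a face of length $1$ and slope $1$, followed by a face of length $3$ and slope $1/3$. Its isotonic entropy is $\ln2+3h(1/3)=\ln13.5$. The list begins as follows.
\[
\begin{array}{c|ccccccccccc}
\ep&\emptyset&\{1\}&\{2\}&\{1,2\}&\{3\}&\{1,3\}&\{2,3\}&\{1,2,3\}&\{4\}&\{5\}&\{1,4\}\\\hline
\eu^{H(\ep)}&1&2&4&4&6.75&8&8&8&9.48&12.21&13.5
\end{array}
\]
\end{example}

A convex-hull scan computes $H(\ep)$ in $O(1+|\ep|)$ operations. Moreover, $H$ is non-decreasing along the EP tree of \cite{tree}, because every $\zeta_a$ is. Thus $\mathcal B_N(L)$ can be generated by depth-first search, without channel statistics or Monte Carlo integration.

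\section{Worst-Case Test Budget}\label{se:budget}

In this section we determine the growth of $U_N(T)$. The proof has two parts. We first show that $\eu^{H(\ep)}$ is nearly the earliest time at which SGRAND can test $\ep$. We then count the EPs of bounded isotonic entropy.

\subsection{Main Result}

For $y\ge0$, let $\tau(y)\in(0,1]$ solve $\tau-1-\ln\tau=y$. Put $\omega_k=k^k\eu^{-k}/k!$, so that $\omega_k\le k^{-1/2}$. The series for the tree function \cite{lambert} reads $\tau(y)=\sum_{k\ge1}\omega_k\eu^{-ky}/k$, with $\tau(0)=1$. Define
\begin{align}
A_X(\eps)&=\frac{1-\tau(\eps X)}{\eps}=\sum_{k\ge1}\omega_k\int_0^X\eu^{-\eps kx}\,\mathrm dx,\label{eq:A}\\
\Phi(L,X)&=\min_{\eps>0}\{\eps L+A_X(\eps)\}.
\end{align}
We have $1-\tau(y)\le\min\{1,\sqrt{2y}\}$. The two sides are comparable for all $y$, and their ratio tends to one as $y\to0$ or $y\to\infty$. Minimizing $\eps L+1/\eps$ and $\eps L+\sqrt{2X/\eps}$ therefore shows that $\Phi\le2\sqrt L$, that $\Phi$ is within constant factors of
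\begin{equation}
\Lambda=\min\{\sqrt L,(LX)^{1/3}\},
\end{equation}
and that
\begin{equation}\label{eq:limits}
\Phi\sim2\sqrt L\quad\text{if }X/\sqrt L\to\infty,\qquad
\Phi\sim3(LX/2)^{1/3}\quad\text{if }X/\sqrt L\to0.
\end{equation}
Given $N$ and $L$, we set
\begin{equation}
X=\max\{1,\ln(N/L)\},\qquad \Delta=\min\{L^{2/5},(L\ln N)^{1/4}\}\ln L.
\end{equation}

\begin{theorem}[Worst-case test budget]\label{th:main}
Let $3\le T\le2^N$ and $L=\ln T$.
\begin{enumerate}
\item For every $a\in\mathcal A_N$, the set $\mathcal S_a(T)$ lies within the first
\[
T\exp\bigl(\Phi(L,X)+O(L^{1/3}+\Delta)\bigr)
\]
entries of the isotonic list. In particular, it lies within the first $T\eu^{\psi(T)}$ entries, where
\begin{equation}
\psi(T)=2\sqrt{\ln T}+C_0(\ln T)^{2/5}\ln\ln T
\end{equation}
and $C_0$ is a sufficiently large absolute constant.
\item If $T\to\infty$ and $N/\ln T\to\infty$, then both $\ln(U_N(T)/T)$ and $\ln(M_N(L)/T)$ equal $(1+o(1))\Phi(L,X)$. In particular,
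\[
\ln\frac{U_N(T)}{T}\sim
\begin{cases}
2\sqrt{\ln T},&\text{if }\ln N/\sqrt{\ln T}\to\infty,\\[1mm]
3\left(\dfrac{\ln T}{2}\,\ln\dfrac{N}{\ln T}\right)^{1/3},&\text{if }\ln N/\sqrt{\ln T}\to0.
\end{cases}
\]
\end{enumerate}
\end{theorem}

The list in the definition of $U_N(T)$ may be designed for one budget. The isotonic list attains the bound for all budgets at once. We prove the theorem in the next three subsections.

\subsection{Earliest Test Time of an Error Pattern}

\begin{proposition}\label{pr:early}
There is an absolute constant $L_0$ such that, for every $N$, every $a\in\mathcal A_N$, and every $\ep\subseteq[N]$ with $H(\ep)=L\ge L_0$,
\[
\ln G_a(\ep)\ge L-C\Delta.
\]
\end{proposition}

We will construct a random EP that is spread over about $\eu^L$ outcomes and is no heavier than $\ep$ with probability at least $L^{-2}$. The construction uses two known facts.
\begin{itemize}
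\item \emph{Sampford sampling.} Let $0<p_i'<1$ for $i$ in a finite set $I$, with integer sum $k$. Draw a $k$-subset $s$ of $I$ with probability proportional to
\begin{equation}\label{eq:sampford}
\Bigl(\sum_{i\in s}(1-p_i')\Bigr)\prod_{i\in s}\frac{p_i'}{1-p_i'}.
\end{equation}
Then $\Pr(i\in s)=p_i'$ for every $i$ \cite{sampford}. The membership indicators are negatively associated \cite{branden}. In particular,
\begin{equation}\label{eq:NA}
\E\prod_{i\in s}z_i\le\prod_{i\in I}(1-p_i'+p_i'z_i),\qquad0\le z_i\le1.
\end{equation}
\item \emph{Integer means.} A sum of independent Bernoulli variables with integer mean $k\ge1$ has a mode at $k$ \cite{darroch}. By Markov's inequality, the values $0,\ldots,2k-1$ carry at least half of the probability. Hence the sum equals $k$ with probability at least $1/(4k)$.
\end{itemize}

\begin{proof}[Proof of Proposition~\ref{pr:early}]
Let $p_1,\ldots,p_m$ be the slopes of $\ep$. Put $\rho=L^{-2}$, and let $0<\eta\le1$ be a parameter.

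\emph{Step 1: the dense prefix.}
The faces of slope at least $1/2$ form an initial interval $[n_0]$, possibly empty. By \eqref{eq:abel}, $\zeta_a(\ep\cap[n_0])\ge\zeta_a([n_0])/2$. Pairing each subset of $[n_0]$ with its complement shows that at least $2^{n_0-1}$ subsets are no heavier than $\ep\cap[n_0]$.

It remains to count subsets of $\{n_0+1,\ldots,m\}$ that are no heavier than $\ep_1=\ep\setminus[n_0]$. All sums over $i$ below are restricted to this interval. Put $L_1=\sum_ih(p_i)=L-n_0\ln2$.

\emph{Step 2: grouping the faces.}
Let $x_i=\ln(1/p_i)\in(\ln2,\ln N]$. Group the indices by the value of $\lfloor\sqrt{x_i}/\eta\rfloor$. The nonempty groups, in increasing order, are intervals $I_1,\ldots,I_\Gamma$, each a union of faces. Put
\[
k_g=|\ep\cap I_g|=\sum_{i\in I_g}p_i,\qquad z_g=\min_{i\in I_g}x_i.
\]
Then $1\le k_g\le2L$ and
\begin{equation}\label{eq:kz}
\sum_gk_gz_g\le\sum_ip_ix_i\le L.
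\end{equation}
Since $(g-1)^2\eta^2\le z_g\le\ln N$, it follows that
\begin{equation}\label{eq:Gamma}
\Gamma\le1+\min\bigl\{(3L/\eta^2)^{1/3},\ \sqrt{\ln N}/\eta\bigr\}.
\end{equation}
For $i\in I_g$, let $c_i=\lambda(p_i)-\min_{j\in I_g}\lambda(p_j)$. Here $\lambda(p_i)=\ln(\eu^{x_i}-1)$, and this function of $x_i$ has derivative at most $2$ for $x_i\ge\ln2$. Also $x_i-z_g\le2\eta\sqrt{z_g}+\eta^2\le4\eta\sqrt{z_g}$. Therefore
\begin{equation}\label{eq:c}
0\le c_i\le\min\{x_i,\,8\eta\sqrt{z_g}\},\qquad i\in I_g.
\end{equation}

\emph{Step 3: a random EP that is often light.}
Let $f_g=\min(\ep\cap I_g)$ and $b_g=\sum_{i\in I_g,\,i\le f_g}p_i$. The majorant dominates the counting path, so $b_g\ge1$. We move a little probability to the start of each group by setting
\[
p_i'=\begin{cases}(1-\rho+\rho k_g/b_g)\,p_i,&i\in I_g,\ i\le f_g,\\(1-\rho)\,p_i,&i\in I_g,\ i>f_g.\end{cases}
\]
These numbers sum to $k_g$ on $I_g$ and satisfy $|p_i'/p_i-1|\le\rho k_g$. In particular, $0<p_i'\le3/4$ for $L\ge4$. Draw a Sampford sample with these inclusion probabilities independently in each group. Let $\xi$ be the union of the samples and $\mu$ its law.

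For $i\in I_g$, put $v_i=\max\{0,a_i-a_{f_g}\}$, and write $v(s)=\sum_{i\in s}v_i$. Both $\xi$ and $\ep_1$ have exactly $k_g$ elements in $I_g$, so
\[
\zeta_a(\xi)\le\sum_gk_ga_{f_g}+v(\xi),\qquad \zeta_a(\ep_1)=\sum_gk_ga_{f_g}+v(\ep_1).
\]
On $I_g$, the sequence $v$ is non-decreasing and vanishes up to $f_g$. Applying \eqref{eq:abel} in each group gives
\[
\E\,v(\xi)=(1-\rho)\sum_ip_iv_i\le(1-\rho)v(\ep_1).
\]
If $v(\ep_1)=0$, then $v(\xi)=0$ almost surely. Otherwise we apply Markov's inequality. In both cases,
\begin{equation}\label{eq:light}
\Pr\bigl(\zeta_a(\xi)\le\zeta_a(\ep_1)\bigr)\ge\rho.
\end{equation}

\emph{Step 4: the random EP is well spread.}
Let $Q_g$ be the law of the subset of $I_g$ that includes each $i$ independently with probability $p_i$, and let $Q=\prod_gQ_g$. The first factor of \eqref{eq:sampford} lies in $[k_g/4,k_g]$. Replacing $p'$ by $p$ in the second factor multiplies it by $\exp(O(\rho k_g^2))$, and $\rho k_g^2\le4$. Hence the probability of each sample in $I_g$ is at most $C$ times its probability under $Q_g$ conditioned on size $k_g$. That conditioning event has probability at least $1/(4k_g)$, so
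\begin{equation}\label{eq:density}
\mu(\xi)\le(CL)^\Gamma Q(\xi).
\end{equation}
Write $c(\xi)=\sum_{i\in\xi}c_i$. Because the group sizes are fixed,
\begin{equation}\label{eq:logQ}
-\ln Q(\xi)=L_1+\sum_i\lambda(p_i)\bigl(\mathbf1(i\in\xi)-p_i\bigr)=L_1+c(\xi)-\sum_ip_ic_i.
\end{equation}
By \eqref{eq:kz} and \eqref{eq:c},
\[
\E\,c(\xi)\ge(1-\rho)\sum_ip_ic_i\ge\sum_ip_ic_i-1,\qquad\sum_ip_i'c_i^2\le64\eta^2L.
\]
For $y\ge0$, inequality \eqref{eq:NA} and the bound $\eu^{-x}\le1-x+x^2/2$ for $x\ge0$ give
\[
\E\,\eu^{-yc(\xi)}\le\exp\bigl(-y\,\E\,c(\xi)+32y^2\eta^2L\bigr).
\]
With $\delta=20\eta\sqrt{L\ln L}$, the Chernoff bound yields
\begin{equation}\label{eq:tail}
\Pr\bigl(c(\xi)<\E\,c(\xi)-\delta\bigr)\le\exp\Bigl(-\frac{\delta^2}{128\eta^2L}\Bigr)\le L^{-3}\le\frac\rho2.
\end{equation}

\emph{Step 5: counting.}
By \eqref{eq:light}--\eqref{eq:tail}, with probability at least $\rho/2$ the set $\xi$ is no heavier than $\ep_1$ and satisfies $\mu(\xi)\le(CL)^\Gamma\exp(-L_1+1+\delta)$. There are consequently at least $(\rho/2)(CL)^{-\Gamma}\exp(L_1-1-\delta)$ such sets. Combining them with the prefixes from Step~1 gives
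\[
\ln G_a(\ep)\ge L-O\bigl(\eta\sqrt{L\ln L}+(\Gamma+1)\ln L\bigr).
\]
By \eqref{eq:Gamma}, the choice $\eta=L^{-1/10}$ makes the error $O(L^{2/5}\ln L)$. If $\ln N\le L$, the choice $\eta=(\ln N/L)^{1/4}$ makes it $O((L\ln N)^{1/4}\ln L)$. If $\ln N>L$, the first of these two bounds is already the smaller one.
\end{proof}

\subsection{Number of Error Patterns of Bounded Isotonic Entropy}

\begin{proposition}\label{pr:count}
For all $N$ and all $L\ge4$,
\begin{equation}\label{eq:upper}
\ln M_N(L)\le L+\Phi(L,X)+O(L^{1/3}).
\end{equation}
If $L\to\infty$ and $N/L\to\infty$, then
\begin{equation}\label{eq:lower}
\ln M_N(L)\ge L+(1-o(1))\Phi(L,X).
\end{equation}
\end{proposition}

Both bounds come from an exact generating function. For $1\le k\le n$, let
\[
t_\eps(n,k)=\frac1n\binom nk\exp\bigl(-(1+\eps)\,n\,h^*(k/n)\bigr).
\]

\begin{lemma}\label{le:gf}
For $\mathcal P\subseteq(0,1]$, $\eps>0$, and $\vartheta\ge0$,
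\begin{equation}\label{eq:gf}
\sum_{\ep}\exp\bigl(-(1+\eps)H(\ep)-\vartheta\max\ep\bigr)=\exp\Bigl(\sum_{(n,k):\,k/n\in\mathcal P}t_\eps(n,k)\,\eu^{-\vartheta n}\Bigr),
\end{equation}
where $\ep$ ranges over the finite sets of positive integers whose slopes all lie in $\mathcal P$. Moreover, uniformly for $0<\eps\le1$ and $X\ge1$,
\begin{equation}\label{eq:est}
\sum_{k\ge1}\ \sum_{k\le n\le k\eu^X}t_\eps(n,k)=A_X(\eps)+O(\eps^{-1/2}).
\end{equation}
\end{lemma}

\begin{proof}
Viewed as a binary word, a face of slope $p>0$ has a fraction $p$ of ones, and none of its prefixes has a larger fraction. Every such word ends in a one. An EP corresponds uniquely to a finite sequence of such words with strictly decreasing slopes.

Write $p=k/n$ in lowest terms, and let $w_j$ count these words of length $jn$. Bizley's lattice-path formula \cite{bizley} states that
\[
1+\sum_{j\ge1}w_jz^j=\exp\Bigl(\sum_{j\ge1}\frac1{jn}\binom{jn}{jk}z^j\Bigr).
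\]
For $p=1$, both sides equal $1/(1-z)$. Substitute $z=\exp(-(1+\eps)nh^*(p)-\vartheta n)$ and multiply over the rational $p\in\mathcal P$. All terms are nonnegative, and $H$ is additive over faces by Lemma~\ref{le:H}. This proves \eqref{eq:gf}.

For \eqref{eq:est}, first consider $k\le n<2k$. Here $t_\eps(n,k)\le k^{-1}2^{-\eps k}\binom{n-1}{k-1}2^{-n}$. Since $\sum_{n\ge k}\binom{n-1}{k-1}2^{-n}=1$, these terms contribute at most $\sum_k2^{-\eps k}/k=O(\eps^{-1/2})$.

For $n\ge2k$, we have
\begin{equation}\label{eq:t}
t_\eps(n,k)=\frac{\omega_k}{n}\,\frac{\omega_{n-k}}{\omega_n}\,\eu^{-\eps nh(k/n)},\qquad1\le\frac{\omega_{n-k}}{\omega_n}\le1+\frac{2k}n,
\end{equation}
where the inequalities follow from $1\le\omega_j/\omega_{j+1}\le\eu^{1/(2j)}$. Put $y=\eps k$ and $F(n)=n^{-1}(n/k)^{-y}$. Since $k\ln(n/k)\le nh(k/n)\le k\ln(n/k)+k$,
\[
\eu^{-y}F(n)\le t_\eps(n,k)/\omega_k\le(1+2k/n)F(n).
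\]
Let $J=\int_0^X\eu^{-yx}\,\mathrm dx\le1/y$. Integral comparison gives
\[
J-\min\{1,1/y\}\le\sum_{2k\le n\le k\eu^X}F(n)\le J,\qquad\sum_{n\ge2k}\frac knF(n)\le2^{-y}.
\]
Also $(1-\eu^{-y})J\le\min\{1,1/y\}$. The terms with $2k\le n\le k\eu^X$ therefore sum to $\omega_k(J+O(\min\{1,1/y\}))$. Summing over $k$ proves \eqref{eq:est}, by \eqref{eq:A} and $\sum_kk^{-1/2}\min\{1,1/(\eps k)\}=O(\eps^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:count}]
\emph{Upper bound.}
Take $\vartheta=L^{-2/3}\eu^{-X}$, so that $\vartheta N\le L^{1/3}$. By \eqref{eq:gf} with $\mathcal P=(0,1]$,
\[
\ln M_N(L)\le(1+\eps)L+L^{1/3}+\sum_{n,k}t_\eps(n,k)\,\eu^{-\vartheta n}.
\]
Let $E_1(y)=\int_y^\infty\eu^{-x}x^{-1}\,\mathrm dx$. By \eqref{eq:t}, the terms with $n>k\eu^X$ contribute at most
\[
2\sum_kk^{-1/2}\sum_{n>k\eu^X}\frac{\eu^{-\vartheta n}}n\le2\sum_kk^{-1/2}E_1\Bigl(\frac k{2L^{2/3}}\Bigr)=O(L^{1/3}),
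\]
because $y^{-1/2}E_1(y)$ is decreasing and integrable on $(0,\infty)$. Bounding the other terms by \eqref{eq:est}, we obtain
\[
\ln M_N(L)\le L+\eps L+A_X(\eps)+O(\eps^{-1/2}+L^{1/3}),\qquad0<\eps\le1.
\]
The minimizer $\eps^*$ in the definition of $\Phi$ satisfies $\eps^*\le\Phi/L\le1$. Since $A_X$ is decreasing, the choice $\eps=\max\{\eps^*,L^{-2/3}\}$ gives \eqref{eq:upper}.

\emph{Lower bound.}
Now $X=\ln(N/L)\to\infty$, so $\Lambda/L^{1/3}\to\infty$. Let $\mathcal F$ be the family of finite sets whose slopes are all at least $\eu^{2-X}$, and put $Z(\eps)=\sum_{\ep\in\mathcal F}\eu^{-(1+\eps)H(\ep)}$. From \eqref{eq:A},
\[
0\le A_X(\eps)-A_{X-2}(\eps)\le\sum_k\omega_k\min\{2,1/(\eps k)\}=O(\eps^{-1/2}).
\]
Lemma~\ref{le:gf} thus gives $\ln Z(\eps)=A_X(\eps)+O(\eps^{-1/2})$.

It suffices to prove \eqref{eq:lower} along subsequences on which $X/\sqrt L\to c\in[0,\infty]$. For fixed $u>0$ and $\eps=u\Lambda/L$, we have $\eps^{-1/2}=o(\Lambda)$. Hence both $A_X(\eps)/\Lambda$ and $(\ln Z(\eps))/\Lambda$ tend to
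\[
\alpha(u)=\begin{cases}\sqrt{2/u},&c=0,\\(1-\tau(u\kappa c))/(u\kappa^2),&0<c<\infty,\quad\kappa=\min\{1,c^{1/3}\},\\1/u,&c=\infty.\end{cases}
\]
In each case $\alpha$ is smooth and strictly convex, and decreases from $\infty$ to $0$; for the middle case, see \eqref{eq:A}. Let $u^*$ solve $\alpha'(u^*)=-1$. By the definition of $\Phi$,
\begin{equation}\label{eq:Phiu}
\limsup\Phi/\Lambda\le u^*+\alpha(u^*).
\end{equation}

Fix $u>u^*$, and put $\eps=u\Lambda/L$ and $b=-\alpha'(u)\in(0,1)$. Fix $0<\gamma<\min\{b,1-b\}$. Give each $\ep\in\mathcal F$ probability $\eu^{-(1+\eps)H(\ep)}/Z(\eps)$. For fixed $|y|<u$,
\[
\ln\E\exp(y\Lambda H/L)=\Lambda\bigl(\alpha(u-y)-\alpha(u)+o(1)\bigr).
\]
Chernoff bounds with small positive and negative $y$ show that $|H-bL|\le\gamma L$ with probability tending to one. For large $L$, there is therefore an integer $j\in[(b-\gamma)L-1,\,L-1]$ such that $\Pr(j\le H<j+1)\ge1/(2L)$. At least $Z(\eps)\eu^{(1+\eps)j}/(2L)$ members of $\mathcal F$ have their entropy in this interval.

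Each of these members satisfies $\max\ep\le\eu^{X-2}|\ep|\le\eu^{X-2}L/\ln2\le N/2$. Let $d=\lfloor(L-j-1)/\ln2\rfloor$, which is eventually at most $N/2$. By Lemma~\ref{le:H}, the sets $s\cup(\ep+d)$ with $s\subseteq[d]$ belong to $\mathcal B_N(L)$. Distinct pairs $(s,\ep)$ give distinct sets, so
\[
\ln M_N(L)\ge L+\ln Z(\eps)+\eps j-O(\ln L)\ge L+\Lambda\bigl(\alpha(u)+u(b-\gamma)-o(1)\bigr).
\]
Let $\gamma\downarrow0$ and then $u\downarrow u^*$, so that $b\uparrow1$. Comparing with \eqref{eq:Phiu} proves \eqref{eq:lower}, since $\Phi$ and $\Lambda$ are comparable.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

We claim that, for large $T$,
\begin{equation}\label{eq:sandwich}
\mathcal B_N(L)\subseteq\bigcup_{a\text{ tie-free}}\mathcal S_a(T)\subseteq\bigcup_{a\in\mathcal A_N}\mathcal S_a(T)\subseteq\mathcal B_N(L+C\Delta).
\end{equation}
If $H(\ep)\le L$, then some tie-free $a$ has $P_a(\ep)>1/(T+1)$, because tie-free vectors are dense in $\mathcal A_N$. By \eqref{eq:GP}, $G_a(\ep)\le T$. This gives the first inclusion.

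For the last inclusion, suppose that $G_a(\ep)\le T$ and $H=H(\ep)>L$. Proposition~\ref{pr:early} gives $H-CH^{2/5}\ln H\le L$, so $H\le2L$. Applying the proposition again gives $H\le L+C\Delta$.

The set $\mathcal B_N(L+C\Delta)$ is a prefix of the isotonic list. Increasing $L$ does not increase $X$, the function $\Phi$ is non-decreasing in $X$, and
\[
\Phi(L+C\Delta,X)\le(1+C\Delta/L)\,\Phi(L,X)=\Phi(L,X)+O(\Delta).
\]
Part~1 now follows from \eqref{eq:upper} for large $T$. For bounded $T$, it follows from the monotonicity of $\mathcal S_a(T)$ in $T$ after enlarging the constants.

For part~2, \eqref{eq:union} and \eqref{eq:sandwich} give $M_N(L)\le U_N(T)\le M_N(L+C\Delta)$. Since $X\to\infty$, we have $L^{1/3}=o(\Lambda)$. We also have $\Delta=o(\Lambda)$. Indeed, $\Delta\le L^{2/5}\ln L=o(\sqrt L)$, while $\ln N\le X(1+\ln L)$ gives $\Delta=O((LX)^{1/4}(\ln L)^{5/4})=o((LX)^{1/3})$. Proposition~\ref{pr:count} and \eqref{eq:limits} complete the proof.\hfill$\square$

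\section{Block Error Rate}\label{se:bler}

Theorem~\ref{th:main} concerns all reliability vectors. A list designed for a known channel only has to handle the likely ones, so it could conceivably be shorter on every channel. We show that this is not so, and then turn the upper bound into decoding guarantees.

\subsection{Converse for a Known Memoryless Channel}

\begin{theorem}[Converse with channel knowledge]\label{th:converse}
For every $N$, every $T\le2^N$, and every $D>0$, there is a memoryless symmetric channel, depending on $N$, $T$, and $D$, with the following properties.
\begin{enumerate}
\item For every code, any ORB-type algorithm with a budget of fewer than $M_N(\ln T)$ tests has target-miss probability at least $D$ times that of SGRAND with budget $T$.
\item For every code of minimum distance greater than $2\log_2T$, the same holds for the BLER, whichever tested candidate the ORB-type algorithm returns.
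\end{enumerate}
The list, and the rule mapping reliabilities to permutations, may depend on both the channel and the code.
\end{theorem}

\begin{proof}
For each $\ep\in\mathcal B_N(\ln T)$, choose an interior point $b$ of $\mathcal A_N$ with $P_b(\ep)>1/(T+1/2)$. Let $R$ exceed all coordinates of these finitely many points, and put $\Omega=\mathcal A_N\cap[0,R]^N$. By continuity, there is $v>0$ such that each of these strict inequalities holds on a subset of $\Omega$ of volume at least $v$.

For $\beta>0$, define a channel with outputs in $[-R,R]$ by
\begin{equation}\label{eq:channel}
q_0(y)=c_\beta(1+\eu^{-y})^{-\beta},\qquad q_1(y)=q_0(-y),
\end{equation}
where $c_\beta$ normalizes the density. Its log-likelihood ratio is $\beta y$. Let $b$ be the sorted vector of the $|y_i|$, so that $a=\beta b$ and $G_a=G_b$. For any transmitted word, the joint density of $b\in\Omega$ and the target $\ep$ is
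\begin{equation}\label{eq:joint}
N!\,c_\beta^N\,P_b(\ep)^\beta.
\end{equation}
If SGRAND misses the target, then $P_b(\ep)\le1/(T+1)$ by \eqref{eq:GP}. Its target-miss probability is therefore at most $N!\,c_\beta^N(2R)^N(T+1)^{-\beta}$.

Consider an ORB-type algorithm with $|\mathcal E|<M_N(\ln T)$. Condition on the reliabilities and apply Lemma~\ref{le:shift} with $f(x)=\eu^{-x}$. The target-miss probability is at least that of $\mathcal E^*$ under the rank-based permutation. The family $\mathcal E^*$ omits some member of $\mathcal B_N(\ln T)$, so this probability is at least $N!\,c_\beta^N\,v\,(T+1/2)^{-\beta}$. The ratio of the two bounds tends to infinity with $\beta$, which proves part~1.

For part~2, all subsets of an EP are at most as heavy as the EP itself. Hence every member of $\mathcal S_a(T)$ has at most $\log_2T$ elements. Under the distance assumption, at most one member is valid, so the BLER of SGRAND equals its target-miss probability. The BLER of the ORB-type algorithm is at least its own target-miss probability.
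\end{proof}

\begin{remark}
By \eqref{eq:joint}, the $\beta$-th root of the ratio of two AGPs tends to the ratio of the maxima of $P_b$ over $\Omega$. For fixed $N$, taking $R$ and then $\beta$ large therefore makes the AGP order of \eqref{eq:channel} an isotonic list. Thus the isotonic list is itself an AGP-optimal design in the sense of \cite{wan26}, for the channel used in the converse.
\end{remark}

\subsection{Maximum Likelihood Decoding from a Fixed List}

Divide the isotonic list into the batches
\[
\mathcal E_j=\{\ep\subseteq[N]:(j-1)\ln2<H(\ep)\le j\ln2\},\qquad j=0,1,\ldots
\]
In round $j$, test all of $\mathcal E_j$. Let $W$ be the least soft weight of a valid EP found so far, with $W=\infty$ if there is none. If no member of $\mathcal E_j$ has soft weight below $W$, stop and return the best valid EP.

This stopping rule is a variant of the frontier rule of \cite{tree}, with a pre-generated batch in place of the adaptive frontier. Unlike the first-hit decoder of \cite{wan26}, the procedure evaluates soft weights. Its testing order still depends only on the ranking.

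\begin{corollary}[Exact MLD]\label{co:ml}
For every binary code, memoryless channel, and received word, the procedure returns a maximum likelihood codeword. If SGRAND stops within $T\ge3$ tests on that word, the procedure stops within $T\eu^{\psi(T)}$ tests, in $(1+o(1))\log_2T$ rounds or fewer.
\end{corollary}

\begin{proof}
Suppose the procedure stops after round $j$, and let $\ep$ be untested. There is a chain of elementary moves from $\emptyset$ to $\ep$: insert its elements and raise them into place, largest first. By Lemma~\ref{le:H}, the last member of the chain with $H\le j\ln2$ lies in $\mathcal E_j$. Soft weight is non-decreasing along the chain, so $\zeta_a(\ep)\ge W$. Hence the output is optimal.

By \eqref{eq:sandwich}, the EP found by SGRAND and all lighter EPs have $H\le\ln T+C\Delta$. The procedure therefore stops no later than the first $j$ with $(j-1)\ln2\ge\ln T+C\Delta$. It makes at most $M_N(\ln T+C\Delta+2\ln2)$ tests, and \eqref{eq:upper} gives the claim. Bounded $T$ is again absorbed in $C_0$.
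\end{proof}

\subsection{First-Hit Decoding for the Random Code Ensemble}

We now consider the decoder of \cite[Def.~1]{wan26} with the isotonic list. It uses only hard decisions and ranks, and stops at the first valid EP. Let the code be a uniformly random subset of $\{0,1\}^N$ of size $2^K$. Denote the average BLER of this decoder, without abandonment, by $P_{\mathrm{iso}}(N,K)$, and that of MLD by $P_{\mathrm{ML}}(N,K)$.

\begin{corollary}[Cost in redundancy]\label{co:random}
There are positive integers $d(r)=(2+o(1))\sqrt{r/\ln2}$, depending only on $r$, such that
\[
P_{\mathrm{iso}}(N,K-d(r))\le\frac{P_{\mathrm{ML}}(N,K)}{1-\eu^{-r/2}}
\]
for every memoryless channel, whenever $r=N-K\ge1$ and $K\ge d(r)$.
\end{corollary}

\begin{proof}
In both ensembles the transmitted word is uniform. Condition on this word and on the channel output. The other codewords form a uniformly random subset of the remaining words. As in \cite[Lemma~4]{wan26}, a target in position $t$ is therefore preempted with probability
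\[
f_K(t)=1-\prod_{i=1}^{t-1}\max\Bigl\{0,\,1-\frac{2^K-1}{2^N-i}\Bigr\}.
\]
This gives $f_K(t)\ge1-\exp(-(t-1)2^{-r-1})$, while the union bound gives $f_{K-d}(t)\le(t-1)2^{-r-d}$.

Let $G$ and $G'$ be the positions of the target in the SGRAND order and in the isotonic list. Put $\kappa=\exp(\psi(r2^r+2))$ and $d=d(r)=\lceil\log_2(3(r+2)\kappa)\rceil$. There are three cases.
\begin{itemize}
\item If $G=1$, the target is empty. Then $G'=1$ and neither decoder errs.
\item If $2\le G\le r2^r+1$, Theorem~\ref{th:main} gives $G'\le(G+1)\kappa\le3(G-1)\kappa$. Using $1-\eu^{-z}\ge z/(1+z)$, we get
\[
f_{K-d}(G')\le\frac{(G-1)2^{-r}}{r+2}\le f_K(G).
\]
\item If $G>r2^r+1$, then $f_K(G)\ge1-\eu^{-r/2}$.
\end{itemize}
In every case $(1-\eu^{-r/2})f_{K-d}(G')\le f_K(G)$. Taking expectations completes the proof.
\end{proof}

\section{Consequences for Existing ORB-Type Designs}\label{se:designs}

We apply the results to two standard ways of building a list: reshuffling by AGP, and ordering by a sum of rank weights.

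\subsection{A Candidate List for RS-ORBGRAND}

RS-ORBGRAND selects the $T$ EPs of largest AGP from a candidate list of size $T_1$ \cite[Alg.~2]{wan26}. To find the $T$ best of all $2^N$ EPs, it needs a candidate list that contains them. The next result supplies such a list with $T_1=T^{1+o(1)}$.

\begin{corollary}\label{co:agp}
Let $3\le T\le2^N$. On every memoryless symmetric channel whose reliability has a density, the first $T$ EPs in any non-increasing AGP order of all $2^N$ EPs lie within the first $T\eu^{\psi(T)}$ entries of the isotonic list.
\end{corollary}

\begin{proof}
Let $\ep\ne\emptyset$ be one of these $T$ EPs, and let $m=\max\ep$. Write $\E_{\ep}$ for expectation given that the target is $\ep$, and put $\bar a_i=\E_{\ep}[a_i]$ for $i\le m$. These means are finite because $P_a(\ep)\le\eu^{-a_m}$, and $\bar a\in\mathcal A_m$.

For $\ep'\subseteq[m]$ different from $\ep$, Jensen's inequality gives
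\[
\frac{\E[P_a(\ep')]}{\E[P_a(\ep)]}=\E_{\ep}\exp\bigl(\zeta_a(\ep)-\zeta_a(\ep')\bigr)>\exp\bigl(\zeta_{\bar a}(\ep)-\zeta_{\bar a}(\ep')\bigr).
\]
The inequality is strict because $a$ has a density. Thus every other EP counted by $G_{\bar a}(\ep)$ precedes $\ep$ in the AGP order, and $G_{\bar a}(\ep)\le T$. Proposition~\ref{pr:early}, applied at length $m\le N$, gives $H(\ep)\le\ln T+C\Delta$ as in \eqref{eq:sandwich}. The bound \eqref{eq:upper} finishes the proof.
\end{proof}

\subsection{Additive Rank Weights}

ORBGRAND and its companded versions \cite{orb,liu,li25} order EPs by $\zeta_\gamma(\ep)=\sum_{i\in\ep}\gamma_i$ for a fixed weight vector $\gamma$. This form is too restrictive for the worst case.

\begin{proposition}\label{pr:additive}
Let $N\ge\sqrt T$, and let $0<\gamma_1\le\cdots\le\gamma_N$ depend arbitrarily on $N$ and $T$. If the first $T'$ entries of a list ordered by $\zeta_\gamma$ contain $\mathcal S_a(T)$ for every tie-free $a$, then $T'\ge(1/16-o(1))T^{3/2}$ as $T\to\infty$.
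\end{proposition}

\begin{proof}
Let $m=\lfloor\log_2T\rfloor$ and $n=\lfloor\sqrt T/2\rfloor$. For large $T$,
\[
H([m])=m\ln2\le\ln T,\qquad H(\{n-1,n\})=nh(2/n)\le2\ln(\eu n/2)\le\ln T.
\]
By \eqref{eq:sandwich}, both EPs are among the first $T'$ entries. So is every EP of weight less than $W=\max\{\zeta_\gamma([m]),\,\gamma_{n-1}+\gamma_n\}$.

By complementation, at least $2^{m-2}\ge T/8$ sets $s\subseteq[m-1]$ satisfy $\zeta_\gamma(s)\le\zeta_\gamma([m-1])/2<W/2$. Every $i$ with $m<i<n$ has $\gamma_i\le W/2$. The EPs $s\cup\{i\}$ are distinct and have weight less than $W$, so $T'\ge(T/8)(n-m-1)$.
\end{proof}

\section{Conclusion}\label{se:end}

A pre-generated list can cover $T$ tests of SGRAND with overhead $\exp((2+o(1))\sqrt{\ln T})$ at every code length. For budgets polynomial in the length, the constant $2$ cannot be improved, and the function $\Phi$ gives the sharp logarithmic overhead whenever $T\to\infty$ and $\ln T=o(N)$. Ordering by isotonic entropy attains these limits without knowledge of the channel, the code, or the budget. With a soft stopping rule, it also yields exact MLD.

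The results are asymptotic and concern the worst case. At $T=10^4$, the factor $\exp(2\sqrt{\ln T})$ is about $430$, and we do not claim that the isotonic list outperforms a tuned list on the Gaussian channel. The channel in Theorem~\ref{th:converse} depends on $N$ and $T$, and the proof takes its sharpness parameter $\beta$ to be large. When $\ln T$ is proportional to $N$, Theorem~\ref{th:main} bounds the overhead by $\exp(O(N^{1/3}))$, but we have not determined the constant in that regime.

\end{document}
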